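# Tuning Robust Linear Programs: On the complexity of using a posteriori bounds, with an application to safety stocks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robust linear program is often made less conservative by *tuning*: one solves it, evaluates the violation probability of each constraint (or a bound on it), and resizes the uncertainty sets until the targets are matched. We ask whether the end point of this process can be computed efficiently. We consider uncertainty sets that are norm balls, possibly intersected with a fixed convex set, and rows with a fixed number, at least two, of i.i.d., bounded, symmetric, atomless perturbations. Under strict feasibility an end point always exists. We prove a dichotomy: either a single set size is exact for every decision, or tuning is PPAD-hard, even with constant tolerance and sparse, bounded data. Budgeted sets with the a posteriori Chernoff bound always fall in the second case. For budgeted sets and uniform perturbations, with the tolerance given in binary and a target below 1/8, one row can be tuned in polynomial time, but it is PPAD-hard to tune any two rows simultaneously. Finding the smallest certified budget is NP-hard for a single row with sufficiently many random coefficients.**

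***Index Terms*— Robust optimization, Linear programming, Data uncertainty, Computational complexity, Quality-of-Service.**

## I. Introduction

A robust linear program is easy to solve once its uncertainty sets have been chosen. The decision maker, however, usually specifies a tolerable violation probability, and this has to be translated into a set size. In this paper we study the computational cost of that translation.

Bertsimas and Sim [1] assign a *budget* $\Gamma_i$ to each row and bound its violation probability in terms of $\Gamma_i$. Paschalidis and Kang [2] sharpen this *a priori* bound when the distributions are known. They also give an *a posteriori* bound, which uses the optimal solution and can be far smaller. For an inventory problem with one budget, they show that this bound is monotone in the budget, and they bisect until it lies just below the target. The savings they report reach 54%.

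Similar loops have since been used more widely. Li and Floudas [3] adjust the set size of each row using a posteriori bounds. Hou and Roald [4] bisect on a safety parameter using simulated violation frequencies. Brust and Anitescu [5] give sufficient conditions for the convergence of a fixed-point iteration on constraint tightenings. These works concern particular schemes. To our knowledge, it has not been asked whether *any* efficient scheme can meet the stopping rule of [2], row by row, in a general linear program (LP).

We show that none can, unless every problem in PPAD, the class for which computing Nash equilibria is complete, can be solved in polynomial time. For every family of sets that we consider, tuning is either unnecessary or PPAD-hard (Theorem II.3). For budgeted sets and uniform perturbations, it is PPAD-hard even to place two of the violation probabilities anywhere between $10^{-9}$ and $0.1$ (Theorem III.2). With a single row that has enough random coefficients, it is NP-hard to decide whether the a priori budget of [2] can be lowered at all (Theorem III.3).

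The closest complexity result we know is that of Anagnostides et al. [6], who prove that finding a stable point of retraining in performative prediction is PPAD-complete. There the hard fixed-point map is placed in the response of the distribution to the decision. Here the distribution is fixed, and the feedback has to be produced by the optimizer itself. Boveroux et al. [7] prove NP-hardness of optimizing the value of an LP with a parametric constraint matrix. In our setting the value is monotone in the budgets, so the difficulty has a different source. Our reductions start from hardness theorems of Deligkas et al. [8] and Mehta [9].

Section II defines the tuning problem and proves the dichotomy. Section III proves the stronger results for budgeted sets in a safety stock model. Section IV concludes.

## II. Tuning Robust Linear Programs

### A. Data Uncertainty and Tuning Problem

We minimize $\mathbf c'\mathbf x$ over a rational polytope $X$, subject to $m$ random rows

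$$\boldsymbol\eta_i'\boldsymbol\beta_i(\mathbf x)\le C_i(\mathbf x),\qquad i=1,\dots,m.$$

The *exposure* $\boldsymbol\beta_i(\mathbf x)\in\mathbb R^r$ and the *nominal slack* $C_i(\mathbf x)$ are rational affine functions, and $r\ge2$ is fixed. In [2], $\beta_{ij}(\mathbf x)=\hat a_{ij}x_j$ up to sign, and $C_i(\mathbf x)=b_i-\sum_j\overline a_{ij}x_j$. General affine exposures reduce to that form after adding variables defined by equalities.

**Assumption A** *The $\eta_{ij}$ are independent and have a common symmetric, atomless distribution on $[-1,1]$. The target probability $\epsilon\in(0,1/2)$ is a fixed rational.*

Let $\Lambda(\theta)=\log E[e^{\theta\eta_{ij}}]$, so that $0\le\Lambda(\theta)\le\theta^2/2$. The violation probability and the a posteriori bound of [2] are

$$V(\boldsymbol\beta,C)=P[\boldsymbol\eta'\boldsymbol\beta>C]\ \le\ B(\boldsymbol\beta,C)=\inf_{\theta\ge0}\exp\Big[-\theta C+\sum_j\Lambda(\theta\beta_j)\Big].\tag{1}$$

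For $\boldsymbol\beta\neq\mathbf 0$, the bound decreases continuously and strictly from 1 to 0 as $C$ goes from 0 to the essential supremum of $\boldsymbol\eta'\boldsymbol\beta$. Let $\rho_V(\boldsymbol\beta)$ and $\rho_B(\boldsymbol\beta)$ be the smallest $C$ for which $V\le\epsilon$ and $B\le\epsilon$, respectively, and set both to zero at $\boldsymbol\beta=\mathbf 0$. We call them *required margins*. We have

$$\rho_V(\boldsymbol\beta)\le\rho_B(\boldsymbol\beta)=\inf_{\lambda>0}\lambda\Big[\log(1/\epsilon)+\sum_j\Lambda(\beta_j/\lambda)\Big].\tag{2}$$

Fix a norm on $\mathbb R^r$, a closed convex set $D\ni\mathbf 0$, and a rational $\overline\Gamma>0$. The *protection* provided by a set size $\Gamma\in[0,\overline\Gamma]$ is

$$h_\Gamma(\boldsymbol\beta)=\max\{\boldsymbol\eta'\boldsymbol\beta:\ \boldsymbol\eta\in D,\ \|\boldsymbol\eta\|\le\Gamma\}.$$

This covers boxes, ellipsoids, and their intersections with a cube. The *budgeted sets* of [1] use the $\ell_1$ norm, $D=[-1,1]^r$ and $\overline\Gamma=r$. The function $h$ is convex in $\boldsymbol\beta$, and concave and non-decreasing in $\Gamma$. Since $0\le h_\Gamma(\boldsymbol\beta)\le\Gamma\|\boldsymbol\beta\|_*$, it is Lipschitz on bounded sets. The robust problem is

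$$\begin{aligned}\min\ &\mathbf c'\mathbf x\\ \text{s.t.}\ &h_{\Gamma_i}(\boldsymbol\beta_i(\mathbf x))\le C_i(\mathbf x),\quad\forall i\\ &\mathbf x\in X.\end{aligned}\tag{3}$$

Every instance comes with a rational point $\mathbf x^\circ\in X$ that satisfies these $m$ rows strictly when all sizes equal $\overline\Gamma$. The general results of this section need only the following property of the margin $\rho$.

**Assumption B** *The function $\rho$ is Lipschitz, and $0<\rho(\boldsymbol\beta)<h_{\overline\Gamma}(\boldsymbol\beta)$ for all $\boldsymbol\beta\ne\mathbf 0$.*

Under Assumption A, both $\rho_V$ and $\rho_B$ are 1-Lipschitz in the $\ell_1$ norm and lie strictly between 0 and $\|\boldsymbol\beta\|_1$. They therefore satisfy Assumption B whenever the largest uncertainty set contains $[-1,1]^r$.

Call $\mathbf x$ *$\delta$-optimal* if it is feasible for (3) and its cost is within $\delta$ of the optimum. Call row $i$ *$\delta$-calibrated* if

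$$|h_{\Gamma_i}(\boldsymbol\beta_i(\mathbf x))-\rho(\boldsymbol\beta_i(\mathbf x))|\le\delta.\tag{4}$$

The *tuning problem* is to find $\boldsymbol\Gamma$ and a $\delta$-optimal $\mathbf x$ at which every row is $\delta$-calibrated. Unless stated otherwise, $\delta>0$ is part of the input and is written in binary. For $\delta=0$, condition (4) implies that every row meets its target, and that every active row with nonzero exposure meets it exactly.

**Proposition II.1** *Let Assumption B be in effect.*

*(a) The tuning problem has a solution with $\delta=0$.*

*Suppose also that the sets are budgeted and that $\rho$ can be evaluated to any number of bits in polynomial time. Then:*

*(b) The tuning problem is in PPAD.*

*(c) Any one prescribed row can be $\delta$-calibrated at a $\delta$-optimal solution in polynomial time.*

*Proof:* Let $X(\boldsymbol\Gamma)$ be the feasible set of (3). Changing the sizes by $d$ changes each row by $O(d)$, and moving a fraction $O(d)$ of the way toward $\mathbf x^\circ$ restores feasibility. Hence $X(\boldsymbol\Gamma)$ is Lipschitz in the Hausdorff distance, and the optimal value is Lipschitz as well. In (b) and (c), all implied constants have polynomially many bits.

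On the product of $[0,\overline\Gamma]^m$ and a box containing $X$, define $F(\boldsymbol\Gamma,\mathbf x)=(\widetilde{\boldsymbol\Gamma},\widetilde{\mathbf x})$ as follows. The point $\widetilde{\mathbf x}$ is the Euclidean projection of $\mathbf x-\mathbf c$ onto $X(\boldsymbol\Gamma)$. The number $\widetilde\Gamma_i$ is

$$\Gamma_i+\rho(\boldsymbol\beta_i(\mathbf x))-h_{\Gamma_i}(\boldsymbol\beta_i(\mathbf x)),$$

truncated to $[0,\overline\Gamma]$. If two closed convex sets are at Hausdorff distance $d$ and both lie within distance $R$ of a point, the projections of that point differ by at most $\sqrt{2Rd}$. Thus $F$ is Hölder continuous.

Suppose that $F$ moves $(\boldsymbol\Gamma,\mathbf x)$ by at most $\xi$. The projection inequality gives $\mathbf c'(\widetilde{\mathbf x}-\mathbf y)\le\xi\operatorname{diam}X$ for all $\mathbf y\in X(\boldsymbol\Gamma)$. If no truncation occurs in row $i$, then $|\rho-h_{\Gamma_i}|\le\xi$. Truncation at $\overline\Gamma$ gives $0\le\rho-h_{\Gamma_i}\le h_{\overline\Gamma}-h_{\Gamma_i}=O(\xi)$, and truncation at 0 gives $0\le h_{\Gamma_i}-\rho\le h_{\Gamma_i}=O(\xi)$. So $(\boldsymbol\Gamma,\widetilde{\mathbf x})$ solves the tuning problem with $\delta=O(\xi)$. Brouwer's theorem yields (a).

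For (b), replace $\rho$ by a piecewise linear interpolation of its rounded values on an exponentially fine regular grid. The projection is a rational convex quadratic program, by the LP reformulation in [1]. The modified map is therefore computable in polynomial time, and its Hölder constant has polynomially many bits. Finding a point that such a map moves by at most $\xi$ is in PPAD [10].

For (c), fix the other budgets. The difference $h_{\Gamma_i}-\rho$ is nonpositive at $\Gamma_i=0$ and nonnegative at $\Gamma_i=\overline\Gamma$. Bisect on its sign at an optimal solution. Either we meet (4), or we obtain exponentially close budgets $\Gamma^-<\Gamma^+$ with optimal solutions $\mathbf x^-,\mathbf x^+$ at which the difference is below $-\delta/2$ and above $\delta/2$, respectively. At budget $\Gamma^-$, the whole segment $[\mathbf x^-,\mathbf x^+]$ is then $\delta$-optimal, and the difference changes sign along it. A second bisection on this segment finishes the proof. ∎

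### B. A Dichotomy

By concavity and Assumption B, each $\boldsymbol\beta\ne\mathbf 0$ has a unique size $\gamma(\boldsymbol\beta)\in(0,\overline\Gamma)$ with

$$h_{\gamma(\boldsymbol\beta)}(\boldsymbol\beta)=\rho(\boldsymbol\beta).$$

If the exposures do not depend on $\mathbf x$, as in the inventory problem of [2], tuning amounts to evaluating $\gamma$. The difficulty arises when the optimizer can change $\gamma$.

The next lemma finds a segment of exposures along which the required size changes, while the protection is almost constant after an affine correction. The optimizer can move along this segment at almost no cost.

**Lemma II.2** *Let Assumption B be in effect, suppose that $\gamma$ is not constant, and let $\zeta>0$. There exist rational $\mathbf p,\mathbf q,\alpha_0,\alpha_1$ and rational $\kappa,\delta>0$ with the following property. Put*

$$\boldsymbol\beta(t)=\mathbf p+t\mathbf q,\qquad\psi_\Gamma(t)=\frac{h_\Gamma(\boldsymbol\beta(t))-\alpha_0-\alpha_1t}{\kappa}.$$

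*If $t\in[0,1]$ and $\Gamma\in[0,\overline\Gamma]$ satisfy $|h_\Gamma(\boldsymbol\beta(t))-\rho(\boldsymbol\beta(t))|\le\delta$, then*

$$|\psi_\Gamma(t')-t|\le\zeta\qquad\text{for all }t'\in[0,1].\tag{5}$$

*Proof:* We first show that $\gamma$ is locally Lipschitz. Let $\Gamma_1=\gamma(\boldsymbol\beta_1)\le\Gamma_2=\gamma(\boldsymbol\beta_2)$. Concavity gives

$$(\Gamma_2-\Gamma_1)\frac{h_{\overline\Gamma}(\boldsymbol\beta_2)-\rho(\boldsymbol\beta_2)}{\overline\Gamma}\le h_{\Gamma_2}(\boldsymbol\beta_2)-h_{\Gamma_1}(\boldsymbol\beta_2).$$

The right side equals $\rho(\boldsymbol\beta_2)-\rho(\boldsymbol\beta_1)+h_{\Gamma_1}(\boldsymbol\beta_1)-h_{\Gamma_1}(\boldsymbol\beta_2)$, which is $O(\|\boldsymbol\beta_1-\boldsymbol\beta_2\|)$. The fraction on the left is locally bounded away from zero, which proves the claim.

Since $r\ge2$, the set $\mathbb R^r\setminus\{\mathbf 0\}$ is polygonally connected. So $\gamma$ is non-constant on some segment in this set, and it has a nonzero derivative at some point of that segment. This gives $\boldsymbol\beta_0\ne\mathbf 0$, a direction $\mathbf d$ and $g>0$ with

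$$\gamma(\boldsymbol\beta_0+\tau\mathbf d)=\Gamma_0+g\tau+o(\tau).$$

Let $H(y,\tau)=h_{\Gamma_0+y}(\boldsymbol\beta_0+\tau\mathbf d)$, and let $a$ and $b$ be its right partial derivatives at $(0,0)$. Concavity and Assumption B give $a>0$. We claim that

$$H(y,\tau)=H(0,0)+ay+b\tau+o(y+\tau)\qquad\text{as }y,\tau\downarrow0.\tag{6}$$

This is a known property of saddle functions [11, Thm. 35.6], and the proof is short. For $0\le\tau\le\tau_1$, convexity in $\tau$ and concavity in $y$ give

$$H(y,\tau)\le H(0,0)+ay+\tau\,\frac{H(y,\tau_1)-H(y,0)}{\tau_1}.$$

The quotient tends to $b$ as first $y\downarrow0$ and then $\tau_1\downarrow0$. Exchanging the roles of the variables gives the matching lower bound.

For $s>0$, set $\mathbf p=\boldsymbol\beta_0$, $\mathbf q=s\mathbf d$, $\alpha_0=H(0,0)$, $\alpha_1=bs$ and $\kappa=ags$. Uniformly in $t,t'\in[0,1]$, the Lipschitz property of $h$ and (6) give

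$$h_{\gamma(\boldsymbol\beta(t))}(\boldsymbol\beta(t'))=H(gst,st')+o(s)=\alpha_0+\kappa t+\alpha_1t'+o(s).$$

For small $s$, therefore, the segment avoids $\mathbf 0$ and $|\psi_{\gamma(\boldsymbol\beta(t))}(t')-t|<\zeta/2$ on $[0,1]^2$. Both properties persist when the parameters are replaced by nearby rationals. Finally, by compactness, the hypothesis on $(t,\Gamma)$ forces $\Gamma-\gamma(\boldsymbol\beta(t))\to0$ uniformly as $\delta\to0$. This gives (5). ∎

We reduce from the problem PURE-CIRCUIT [8]. An instance consists of nodes and gates, with each node the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to every node so that the following conditions hold.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

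This problem is PPAD-complete [8]. We may assume that each node feeds at most one gate, since a tree of PURIFY gates copies the values 0 and 1.

**Theorem II.3** *Fix the family of sets and a margin $\rho$ satisfying Assumption B.*

*(a) If $\gamma$ is constant, that size calibrates every row at every $\mathbf x$.*

*(b) Otherwise, there is a constant $\delta>0$ for which the tuning problem is PPAD-hard. This holds even if all coefficients come from a fixed finite set, each row and column has a bounded number of nonzeros, and every uncertain row is active at every optimal solution.*

*Proof:* Part (a) is immediate. For (b), apply Lemma II.2 with $\zeta=1/600$, and decrease $\delta$ so that $\delta\le\zeta$.

Introduce variables $u_i,t_i$ for each node $i$, and define affine functions $\ell_i(\mathbf u)$ as follows. The output of a NOR gate with inputs $a,b$ receives $2-3u_a-3u_b$. The two outputs of a PURIFY gate with input $a$ receive $4u_a-1$ and $4u_a-2$. Choose an integer $M>\max_{\Gamma,t}|\psi_\Gamma(t)|$, and consider

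$$\begin{aligned}\min\ &\sum_iu_i+\frac1{16}\sum_i|t_i-\ell_i(\mathbf u)|\\ \text{s.t.}\ &h_{\Gamma_i}(\boldsymbol\beta(t_i))\le\alpha_0+\alpha_1t_i+\kappa u_i,\quad\forall i\\ &0\le t_i\le1,\quad|u_i|\le M,\quad\forall i.\end{aligned}\tag{7}$$

Representing the absolute values by variables in $[0,6M+3]$ puts (7) in the form (3), with the stated sparsity. Taking all $u_i=M$ gives strict feasibility.

Row $i$ reads $u_i\ge\psi_{\Gamma_i}(t_i)$. Since $\sum_j|\partial\ell_j/\partial u_i|\le8$, the objective increases in each $u_i$ with slope between $1/2$ and $3/2$. In particular, all uncertain rows are active at an optimum.

Let $(\boldsymbol\Gamma,\mathbf u,\mathbf t)$ solve the tuning problem. Lowering $u_i$ until its row is active shows that $0\le u_i-\psi_{\Gamma_i}(t_i)\le2\delta$. By (5),

$$|u_i-t_i|\le3\zeta.$$

Write $[y]=\min\{1,\max\{0,y\}\}$, and let $\hat t_i=[\ell_i(\mathbf u)]$. Replacing $t_i$ by $\hat t_i$ lowers the objective by $|t_i-\hat t_i|/16$. By (5), feasibility is restored by raising $u_i$ by at most $2\zeta$, which costs at most $3\zeta$. Hence $|t_i-\hat t_i|\le16(3\zeta+\delta)\le64\zeta$, and

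$$|u_i-[\ell_i(\mathbf u)]|\le67\zeta<1/8,\qquad\forall i.\tag{8}$$

Give node $i$ the value 0 if $u_i\le1/8$, the value 1 if $u_i\ge7/8$, and $\bot$ otherwise. Note that all $u_i\ge-1/8$.

At a NOR gate, two inputs equal to 0 give $\ell_i\ge5/4$, and an input equal to 1 gives $\ell_i\le-1/4$. At a PURIFY gate, input 0 makes both affine functions negative, and input 1 makes both exceed 1. Moreover, the first is at least 1 if $u_a\ge1/2$, and the second is at most 0 if $u_a\le1/2$. By (8), every gate is satisfied. ∎

**Corollary II.4** *Let Assumption A be in effect. For budgeted sets, the margin $\rho_B$, and every $r\ge2$, tuning is PPAD-hard with constant tolerance. For the uniform distribution it is PPAD-complete.*

*Proof:* Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors, and let $C=\rho_B(\mathbf e_1)<1$. For $\Gamma\le1$ we have $h_\Gamma=\Gamma\|\cdot\|_\infty$. A constant $\gamma$ would therefore force $\rho_B(\mathbf e_1+\mathbf e_2)=C$. But the infimum defining $B(\mathbf e_1+\mathbf e_2,C)$ is attained at some $\theta>0$, where $\Lambda(\theta)>0$. Thus $B(\mathbf e_1+\mathbf e_2,C)>B(\mathbf e_1,C)=\epsilon$, a contradiction.

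For the uniform distribution, $\Lambda(\theta)=\log(\sinh\theta/\theta)$. Then (2) is an explicit one-dimensional convex minimization, and Proposition II.1(b) applies. ∎

The corollary covers the row-by-row version of the stopping rule in [2]. If an active row has $\epsilon^{1+\omega}\le B\le\epsilon$, then (2) gives $\rho_B\le h_{\Gamma_i}\le(1+\omega)\rho_B$. The exposures in (7) are bounded, so this implies (4) for a small constant $\omega>0$.

Ellipsoids and exact probabilities need not help. For Euclidean balls, uniform perturbations, $\rho=\rho_V$ and $\epsilon=0.05$, we have $\gamma(\mathbf e_1)=0.9$ and $\gamma(\mathbf e_1+\mathbf e_2)=(2-\sqrt{0.4})/\sqrt2\approx0.967$. Theorem II.3(b) applies again.

## III. A Safety Stock Problem with QoS Constraints

Theorem II.3 uses many rows and a narrow target window. For budgeted sets we now remove both features, at the price of data and tolerances with polynomially many bits. Assumption A is in effect throughout.

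### A. Robust Safety Stock Problem

Item $i$ carries a safety stock $C_i$ against $r$ sources of demand. The first $k<r$ sources are served in full, and the others are served at a level $t_i\in[0,1]$. The decisions $C_i$ and $t_i$ may be linked across items by deterministic linear constraints. The *Quality of Service (QoS)* constraints are

$$\sum_{j\le k}\eta_{ij}+t_i\sum_{j>k}\eta_{ij}\le C_i,\qquad i=1,\dots,m.$$

In this section $\boldsymbol\beta(t)=(1,\dots,1,t,\dots,t)$, with $k$ ones. The robust rows are

$$\min\{\Gamma_i,k\}+(\Gamma_i-k)^+\,t_i\le C_i.\tag{9}$$

When $\Gamma_i\le k$, the decision $t_i$ affects the risk but does not appear in the robust row.

A *circuit* will mean a straight-line program built from rational constants, addition, multiplication by rational constants, and $\max$. The following lemma adapts Mehta's evaluation of circuits by an LP [9].

**Lemma III.1** *Given a circuit $T:[0,k]^m\to[0,1]^m$ and a rational $\nu>0$, one can construct in polynomial time an instance with rows (9), and a number $\delta>0$, with the following property. Let $g_i=\min\{\Gamma_i,k\}$, and suppose that $T_i(\mathbf g)=0$ whenever $\Gamma_i>k$. Then the optimal solution is unique and has $\mathbf C=\mathbf g$ and $\mathbf t=T(\mathbf g)$. Every $\delta$-optimal solution is within $\nu$ of it in each coordinate.*

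*Proof:* Extend $T$ by truncating its inputs to $[0,k]$. Let $v_1,\dots,v_n$ be $C_1,\dots,C_m$, followed by one variable per gate in order of evaluation. The output variables are the $t_i$. Gate $j$ computes a function $F_j(v_1,\dots,v_{j-1})$ that is affine or a maximum of two variables. Choose an integer $A\ge2$ that bounds the Lipschitz constants of these functions in the maximum norm, and put $\mu=1/(3A)$.

Minimize $\sum_j\mu^jv_j$ subject to (9), $0\le t_i\le1$, and $v_j\ge F_j$ for all gates. Add box constraints that contain the values of all variables when the circuit is evaluated on $[0,r+1]^m$. Evaluating at $C_i=r+1$ gives a strictly feasible point.

Relax this problem by dropping the bounds and replacing (9) by $v_i\ge g_i$. Take any feasible $\mathbf v$ of the relaxation, and process $j=1,\dots,n$ in order. If constraint $j$ currently has slack $e_j$, lower $v_j$ by $e_j$ and raise each $v_{j+l}$ by $A^le_j$. The arguments of $F_{j+l}$ move by at most $A^{l-1}e_j$, so feasibility is preserved. The cost falls by at least

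$$\mu^je_j\Big(1-\sum_{l\ge1}3^{-l}\Big)=\mu^je_j/2.$$

The process ends at the vector $\mathbf v^*$ obtained by evaluating the circuit at $\mathbf g$. Consequently,

$$\|\mathbf v-\mathbf v^*\|_\infty\le A^n\sum_je_j\le2(A/\mu)^n\sum_j\mu^j(v_j-v_j^*).$$

By hypothesis, $\mathbf v^*$ satisfies (9), and it satisfies the bounds. Take $\delta=\nu(\mu/A)^n/2$. ∎

### B. Hardness of Meeting the QoS Targets

Fix $0<\epsilon'\le\epsilon$. Call a row *acceptable* if $V\le\epsilon$ and $B\ge\epsilon'$. This is a weak requirement: by (1), it holds whenever the true probability, the a posteriori bound, or any estimate between them lies in $[\epsilon',\epsilon]$.

We use Mehta's theorem [9, Thm. 14] that finding a fixed point of a circuit $f:[0,1]^2\to[0,1]^2$ is PPAD-hard. As in [10], it is equally hard to find $\mathbf y$ with $\|f(\mathbf y)-\mathbf y\|_\infty\le\xi$, for a suitable $\xi\in(0,1)$ with polynomially many bits. To see this, note that $f$ is affine on the polytope where each max gate selects the same argument as at $\mathbf y$. The minimum of $\|f-\mathrm{id}\|_\infty$ on this polytope is the value of an LP of polynomial size. If that value is at most $\xi$, it is zero, and the LP returns a fixed point.

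The proof below places copies of $f$ at successively smaller scales. Gao et al. [12] used nested, shrinking copies of a planar instance in a similar way for approximate Sperner problems.

**Theorem III.2** *Let Assumption A be in effect. There is a constant $r$, depending only on the distribution, $\epsilon'$ and $\epsilon$, such that the following problem is PPAD-hard for every $m\ge2$: given an instance with $m$ rows (9) and $\delta>0$ in binary, find budgets and a $\delta$-optimal solution at which at least two rows are acceptable. For the uniform distribution and $\epsilon<1/8$, one can take $r=2$.*

*The same statements hold with "$\delta$-calibrated" in place of "acceptable", for either margin $\rho_V$ or $\rho_B$.*

*Proof:* Choose $k<r$ and a rational $\tau\in(0,k)$ with

$$B(\boldsymbol\beta(0),k-\tau)<\epsilon',\qquad V(\boldsymbol\beta(1),k)>\epsilon.\tag{10}$$

In general, take $\tau=k/2$ and $k$ so large that $e^{-k/8}<\epsilon'$. The second inequality then holds for large $r$ by the central limit theorem. In the uniform case take $k=1$, $r=2$ and $\tau\le\epsilon'/2$. Setting $\theta=1/\tau$ in (1) bounds the first quantity by $e\tau/2<\epsilon'$, and the second equals $1/8$.

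By continuity, there is a rational $\nu>0$ such that (10) also holds with slacks $k-\tau-2r\nu$ and $k+2r\nu$, respectively.

Let $s=\xi/2$, and number the pairs of rows $l=1,\dots,N$. Given $\mathbf g\in[0,k]^m$, start from $w_i=1+(g_i-k)/\tau$. At step $l$, replace the two coordinates $\mathbf y$ of $\mathbf w$ that belong to pair $l$ by

$$\mathbf y-s^lf([\mathbf y/s^l]),\tag{11}$$

where the truncation $[\cdot]$ acts on each coordinate. After step $N$, output

$$T_i(\mathbf g)=[-w_i/s^{N+1}].$$

This is a circuit of polynomial size. Step $l$ lowers each coordinate by an amount in $[0,s^l]$, and these amounts sum to less than 1. Therefore $g_i=k$ implies $T_i(\mathbf g)=0$, and Lemma III.1 applies to every $\boldsymbol\Gamma$. Likewise, $T_i(\mathbf g)=0$ implies $g_i\ge k-\tau$.

Consider a $\delta$-optimal solution, with $\delta\le\nu$ as in the lemma. By (9), both $C_i$ and the protection of row $i$ lie in $[g_i,g_i+\nu]$.

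- If $T_i(\mathbf g)=0$, then $t_i\le\nu$ and $g_i\ge k-\tau$. The choice of $\nu$ gives $B<\epsilon'$, and the protection exceeds both required margins by more than $\delta$.
- If $T_i(\mathbf g)=1$, then $t_i\ge1-\nu$ and $g_i\le k$. The choice of $\nu$ gives $V>\epsilon$, and both required margins exceed the protection by more than $\delta$.

So a row that is acceptable or $\delta$-calibrated has $0<T_i(\mathbf g)<1$. Its final coordinate therefore satisfies $|w_i|<s^{N+1}$.

Suppose that this holds for both rows of pair $l$. Just after step $l$, their coordinates had absolute value at most

$$s^{l+1}+\dots+s^{N+1}\le2s^{l+1}.$$

Let $\mathbf z=\mathbf y/s^l$, where $\mathbf y$ is the input to that step. By (11), $\|\mathbf z-f([\mathbf z])\|_\infty\le\xi$. Truncation is nonexpansive and fixes the values of $f$, so $\|[\mathbf z]-f([\mathbf z])\|_\infty\le\xi$. This point is computable from $\boldsymbol\Gamma$ in polynomial time. ∎

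In these instances all uncertain rows are active at the optimum, so Proposition II.1(a) provides budgets that make all $m$ rows acceptable. For the uniform distribution, $\rho_B$ and $\epsilon<1/8$, the threshold is exact. One row can always be calibrated in polynomial time, whereas tuning is PPAD-complete for two rows with four random coefficients in total.

Even with one row, bisection need not find the best budget. Let $\Gamma_D=\rho_B(1,\dots,1)$, the budget prescribed by the a priori bound of [2]. Call $\Gamma$ *certified* if (3) has an optimal solution with $B\le\epsilon$. For a row of the form (9), every $\Gamma\ge\Gamma_D$ is certified [2, Thm. II.6]. We have $\Gamma_D=\Theta(\sqrt r)$: the upper bound follows from $\Lambda(\theta)\le\theta^2/2$, and the lower bound from (2) and the central limit theorem.

**Theorem III.3** *Let Assumption A be in effect. There is a constant $K$ such that, for every sufficiently large fixed $r$, it is NP-hard to distinguish between the following cases for an instance with a single row (9):*

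*(a) no budget below $\Gamma_D$ is certified;*

*(b) some budget $\Gamma\le Kr^{1/4}$ is certified.*

*Proof:* Let $k=\lceil\Gamma_D\rceil$ and $G=\lceil\sqrt{2k\log(1/\epsilon)}\rceil$. Then $G+1\le Kr^{1/4}$ for a constant $K$. For large $r$ we have $Kr^{1/4}<\Gamma_D$ and $k<r$.

Given a 3-CNF formula in $n$ variables, define

$$y_1=[g-G],\qquad b_j=[3y_j-1],\qquad y_{j+1}=3y_j-2b_j,\qquad j=1,\dots,n.$$

Give variable $j$ the value $b_j$ and its negation the value $1-b_j$. Let $\phi$ be the minimum, over the clauses, of the largest literal value in the clause. Apply Lemma III.1 to $T(g)=[2(1-\phi)]$. For $\Gamma\le k$, the unique optimal solution has $C=\Gamma$ and $t=T(\Gamma)$.

If the formula is unsatisfiable, rounding the $b_j$ shows that $\phi\le1/2$, so $T\equiv1$. For $\Gamma<\Gamma_D$, the a posteriori bound is then $B(\boldsymbol\beta(1),\Gamma)>\epsilon$. This is case (a).

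If $\mathbf a\in\{0,1\}^n$ satisfies the formula, take $\Gamma=G+\sum_j2a_j3^{-j}\le G+1$. Induction gives $b_j=a_j$, so $T(\Gamma)=0$. The bound is at most $\exp[-\Gamma^2/(2k)]\le\epsilon$. This is case (b). ∎

### C. Numerical Example

The feedback behind these results is visible in a small instance. Take $m=r=2$, $k=1$, uniform perturbations and $\epsilon=0.05$. Minimize $C_1+C_2+0.1(t_1+t_2)$ subject to (9) and

$$t_1\ge4(C_2-0.9),\qquad t_2\ge4(1-C_1),\qquad0\le t_i\le1,\qquad0\le C_i\le3.$$

For $\boldsymbol\Gamma\in[0.9,1]^2$, the optimum has $\mathbf C=\boldsymbol\Gamma$, and both linking constraints are tight. For $C\in[0.9,1]$, the violation probability is $(1-C)/2$ at $t=0$ and $(1.4-C)^2/3.2$ at $t=0.4$.

Consider the natural update that resets each budget to the value giving exactly 5% at the current exposure. Table I shows that it cycles, and that exactly one row is on target at each step.

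**TABLE I. A cycle of the tuning loop**

| $\boldsymbol\Gamma$ | $\mathbf t$ | Violation probabilities | Next $\boldsymbol\Gamma$ |
|---|---|---|---|
| (1, 1) | (0.4, 0) | (5%, 0) | (1, 0.9) |
| (1, 0.9) | (0, 0) | (0, 5%) | (0.9, 0.9) |
| (0.9, 0.9) | (0, 0.4) | (5%, 7.8%) | (0.9, 1) |
| (0.9, 1) | (0.4, 0.4) | (7.8%, 5%) | (1, 1) |

## IV. Conclusions

Under our assumptions, set sizes that match the a posteriori risk of their own optimal solution always exist. Finding them is PPAD-hard unless one size is exact for all exposures. For budgeted sets, two rows suffice for hardness, and minimizing the certified budget is NP-hard for one sufficiently long row. These are worst-case results. They are consistent with the success of tuning in [2], where the exposures are fixed.

The difficulty belongs to tuning, not to the underlying risk requirement. The constraints $\rho_B(\boldsymbol\beta_i(\mathbf x))\le C_i(\mathbf x)$ are convex, and they form the Bernstein approximation of Nemirovski and Shapiro [13]. Every solution certified by the a posteriori bound satisfies them. Imposing them directly gives a single convex program whose optimal cost is no higher than that of any certified solution that tuning could return.
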